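# A Second-Moment Proof of Mean Field Concentration in Deep Random Networks with Batch Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Joudaki, Daneshmand and Bach says that, under a geometric ergodicity assumption, the Gram matrices of a random batch-normalized network stay close to the mean field fixed point at arbitrarily large depth. We give a short proof that uses only second moments. Mixing bounds the stationary variance of the Gram matrix, and the symmetry of the batch locates its mean. The constants are explicit and no logarithmic factor is lost. We also show that the ergodicity assumption, taken literally, is too strong to hold, and we isolate a satisfiable consequence of it on which the proof runs.

## 1 Introduction

Mean field theory replaces the random Gram matrices of a wide network by a deterministic recursion. At finite width each layer adds a sampling error, and in networks without normalization these errors build up with depth [11]. Joudaki, Daneshmand and Bach [1] argue that batch normalization (BN) [10] stops this build-up. If the hidden representations mix at rate $\alpha$, their bound on the deviation from the mean field fixed point reads, informally,

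$$
e^{-\alpha\cdot\text{depth}/2}+\alpha^{-1/2}\,\frac{\text{batch size}}{\sqrt{\text{width}}}.
$$

This paper asks why mixing should force concentration, and gives an elementary answer. A Gram matrix can be estimated accurately from the next layer, whose rows are independent Gaussian samples with that covariance. A rapidly mixing chain, however, forgets a fixed fraction of the variance of every observable in one step. Both can happen only if the Gram matrix has small variance.

### 1.1 Contributions

- We prove the spectral concentration theorem [1, Theorem 1] from two short lemmas, without matrix concentration or total variation estimates for Gaussians.
- The same proof gives the Frobenius bound of [1, Theorem 3] for all Lipschitz activations, with a Lipschitz constant in place of the distortion.
- We show that the literal ergodicity assumption cannot be met, and we state what the proof gives without it (Section 7).

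## 2 Motivation

Yang et al. [2] develop the mean field theory of BN and use permutation symmetry to find its fixed point. At finite width and for linear activations, Daneshmand et al. [3] study the rank of the representations through the invariant law of the chain, and Daneshmand, Joudaki and Bach [4] prove that the representations become nearly orthogonal. The theorem of [1] addresses nonlinear activations.

The only earlier argument for it that we know is that of [1]. It combines the matrix Bernstein inequality with two-sided total variation bounds for Gaussians [5], in order to show that the Gaussian law built from the fixed point is almost invariant [1, Lemma 5]. As written, that step has two gaps. It bounds the distance between matrices with $d$ independent rows by the distance for a single row, and it uses a squared Frobenius norm where [5] gives the norm itself. Our proof avoids the step, since it needs only two moments of the invariant law.

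Three ideas below are borrowed. That contraction in total variation implies contraction of variance is due to Cohen et al. [6, 7], and we follow the argument presented by Polyanskiy and Wu [8, Section 3]. The comparison of matrix square roots in (10) is the commuting case of Gelbrich's bound [9]. The use of permutation symmetry comes from [2], and here it is applied at finite width. We prove what we need of each.

## 3 Problem settings and background

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$. Total variation is $\|\mu-\nu\|_{tv}=\sup_B|\mu(B)-\nu(B)|$. The matrix $P=I-\frac1n\mathbf 1\mathbf 1^\top$ projects $\mathbb R^n$ onto $\mathbf 1^\perp$.

**Setup.** The batch size is $n\ge2$ and the width is $d$. BN followed by the entrywise activation $\sigma$ is the map

$$
F(x)=\sigma\!\left(\sqrt n\,\frac{Px}{\|Px\|}\right),\qquad x\in\mathbb R^n,
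$$

which acts on matrices row by row. The representations $h_\ell\in\mathbb R^{d\times n}$ and their Gram matrices $G_\ell=G(h_\ell)$ are given by

$$
h_{\ell+1}=W_\ell F(h_\ell),\qquad G(h)=\tfrac1d F(h)^\top F(h), \tag{1}
$$

where the $d\times d$ matrices $W_\ell$ have independent $\mathcal N(0,1/d)$ entries. Given $h_\ell$, the rows of $h_{\ell+1}$ are therefore independent with law $\mathcal N(0,G_\ell)$. As in [1], the recursion is taken to be well defined, so almost surely no row is constant.

For Lipschitz $\sigma$, put $L=\operatorname{Lip}(\sigma)+|\sigma(0)|$. Then

$$
\|F(x)\|^2\le L^2n,\qquad \operatorname{tr}G(h)\le L^2n. \tag{2}
$$

The standard activations $\mathcal F=\{\mathrm{relu},\tanh,\mathrm{sigmoid},\sin,\mathrm{selu},\mathrm{celu}\}$ all have $L\le2$.

The stable Gram matrix $G_*$ of [1, Section 6.1] is the permutation-symmetric solution of $G_*=\mathbb E\,F(x)F(x)^\top$, where $x\sim\mathcal N(0,G_*)$. It is a linear combination of $P$ and $I-P$, and as in [1] it is assumed to be non-degenerate. Since $Px$ is then isotropic in $\mathbf 1^\perp$,

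$$
G_*=\mathbb E\,F(u)F(u)^\top,\qquad u\text{ uniform on the unit sphere of }\mathbf 1^\perp. \tag{3}
$$

Throughout, $\varepsilon=n\|G_*^{-1/2}\|/\sqrt d$.

## 4 Main results

### 4.1 Geometric ergodic assumption

Let $\mu_\ell$ be the law of $h_\ell$. We use the assumption of [1], which is applied there to both deterministic and random inputs.

**Assumption 1.** There are a unique invariant law $\mu_*$ and a constant $\alpha\in(0,1]$ such that, for every initial law $\mu_0$ and every $\ell$,

$$
\|\mu_\ell-\mu_*\|_{tv}\le(1-\alpha)^\ell\|\mu_0-\mu_*\|_{tv}.
$$

### 4.2 Standard activations

Let $\lambda_i$ and $\lambda_i^*$ be the eigenvalues of $G_\ell$ and $G_*$ in decreasing order.

**Theorem 1 (Spectral concentration).** *Let $\sigma\in\mathcal F$ and let Assumption 1 hold. For every $\ell$, and every $t>0$ for which the threshold below is at most $1$,*

$$
\mathbb P\left\{\max_i\left|\frac{\lambda_i}{\lambda_i^*}-1\right|\ge t\left(e^{-\alpha\ell/2}+\frac{\varepsilon}{\sqrt\alpha}\right)\right\}\le\frac{200}{t^2}. \tag{4}
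$$

*For sufficiently large width, namely $d\ge e^{2/\sqrt\alpha}\,n^2\|G_*^{-1}\|$, the same holds with $\varepsilon\ln(1/\varepsilon)$ in place of $\varepsilon/\sqrt\alpha$.*

**Remark 1 (Comparison with [1]).** The display in [1, Theorem 1] has misprints. We read it as the sentence after it does, with failure probability of order $t^{-2}$. That display has the term $\varepsilon\ln(1/\varepsilon)$, while the accompanying discussion and proof sketch have $\varepsilon/\sqrt\alpha$. Theorem 1 gives both forms, and Corollary 3 removes the restriction on $t$ after logarithmically many layers.

The most literal reading of [1] asks for two more things: thresholds above $1$ in the early layers, and a width condition that does not involve $\alpha$. The second-moment argument gives neither. Proposition 6 settles that reading too, but only by showing that its hypotheses cannot be met.

### 4.3 General activations

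Theorem 1 follows from a bound in Frobenius norm.

**Theorem 2 (Gram matrix concentration).** *Let $\sigma$ be Lipschitz, let Assumption 1 hold, and put $\delta=L\varepsilon/\sqrt\alpha$. For $0<s\le1$,*

$$
\mathbb P\left\{\|G_*^{-1}G_\ell-I\|_F\ge s\right\}\le e^{-\alpha\ell}+\frac{50\,\delta^2}{s^2}. \tag{5}
$$

*If $50\delta^2\le1$, this holds for all $s>0$.*

**Proof sketch.** In the stationary chain, the Gram matrix is close to its mean $M$ because the next layer reveals it (Lemma 4). By symmetry, $PMP$ is a multiple of $P$. BN discards that multiple, so the normalized rows of the next layer are nearly uniform on the sphere. By (3), their second moment after activation is close to $G_*$. By stationarity, that second moment is $M$ (Lemma 5).

## 5 Consequences

In deep layers the transient term disappears, and so does the restriction on $t$.

**Corollary 3.** *In the setting of Theorem 1, suppose that $200\varepsilon^2\le\alpha$ and $\ell\ge\alpha^{-1}\ln(d\|G_*^{-1}\|)$. Then, for all $t>0$,*

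$$
\mathbb P\left\{\max_i|\lambda_i/\lambda_i^*-1|\ge t\varepsilon/\sqrt\alpha\right\}\le216/t^2 .
$$

Since $G_*$ is scalar on $\mathbf 1^\perp$, all but one of the eigenvalues of a deep Gram matrix cluster around a single value.

## 6 Proof of main theorem

In this section $(h,h')$ are consecutive states of the chain started from an invariant law $\mu_*$. We write $G=G(h)$ and $M=\mathbb EG$.

### 6.1 Mixing bounds the variance

**Lemma 4.** *Under Assumption 1, all symmetric $n\times n$ matrices $U,V$ satisfy*

$$
\mathbb E\|U(G-M)V\|_F^2\le\frac{2}{\alpha d}\,\mathbb E\big[\operatorname{tr}(UGU)\operatorname{tr}(VGV)\big]. \tag{6}
$$

*Proof.* For a bounded function $w$ of $h$, let $Qw=\mathbb E[w\mid h']$. If $\mathbb Ew=0$ and $\eta>0$ is small, then $(1+\eta w)\mu_*$ is a probability law, and one step of the chain sends it to $(1+\eta Qw)\mu_*$. These two laws are at distances $\eta\,\mathbb Ew_+$ and $\eta\,\mathbb E(Qw)_+$ from $\mu_*$. Assumption 1 gives

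$$
\mathbb E(Qw)_+\le(1-\alpha)\,\mathbb Ew_+. \tag{7}
$$

This also holds when $\mathbb Ew<0$. Indeed, scaling down the negative part of $w$ until the mean vanishes leaves $w_+$ unchanged and can only increase $Qw$.

Let $g$ be a bounded centered function of $h$. Apply (7) to $g-t$ and to $-g-t$, add, and integrate over $t>0$. Since $\int_0^\infty[(x-t)_++(-x-t)_+]\,dt=x^2/2$, we obtain $\mathbb E(Qg)^2\le(1-\alpha)\mathbb Eg^2$. Now $Qg$ is the orthogonal projection of $g$ onto the functions of $h'$. Hence every square-integrable function $\hat g$ of $h'$ satisfies

$$
\alpha\,\mathbb Eg^2\le\mathbb E(g-Qg)^2\le\mathbb E(g-\hat g)^2. \tag{8}
$$

For $a,b\in\mathbb R^n$, take $g=a^\top(G-M)b$ and $\hat g=a^\top(S-M)b$, where $S=h'^\top h'/d$. Given $h$, the number $a^\top Sb$ is an average of $d$ independent copies of $(a^\top x)(b^\top x)$ with $x\sim\mathcal N(0,G)$. This product has mean $a^\top Gb$ and variance

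$$
(a^\top Ga)(b^\top Gb)+(a^\top Gb)^2\le2(a^\top Ga)(b^\top Gb).
$$

So the right side of (8) is at most $\frac2d\,\mathbb E[(a^\top Ga)(b^\top Gb)]$. Summing over the columns $a$ of $U$ and $b$ of $V$ gives (6). $\square$

### 6.2 Symmetry locates the mean

The next lemma does not use Assumption 1.

**Lemma 5.** *Let $\mu_*$ be any invariant law that is unchanged by permutations of the columns and satisfies (6) for some $\alpha\in(0,1]$. Put $\delta=L\varepsilon/\sqrt\alpha$. If $50\delta^2\le1$, then*

$$
\mathbb E\|G_*^{-1}G-I\|_F^2\le50\,\delta^2.
$$

*Proof.* *Step 1: the centered Gram matrix is nearly isotropic.* The matrix $M$ commutes with all permutation matrices, so it is a linear combination of $P$ and $I-P$. Write $PMP=mP$. Here $m>0$, since otherwise the rows of $h'$ would be constant. Put

$$
A=PGP/m,\qquad v=\mathbb E\|A-P\|_F^2 .
$$

As $\mathbb EA=P$ and $A$ has rank at most $n-1$, inequality (6) with $U=V=P$ gives

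$$
v\le\frac{2}{\alpha d}\,\mathbb E(\operatorname{tr}A)^2\le\frac{2(n-1)}{\alpha d}\,\mathbb E\|A\|_F^2=\frac{2(n-1)}{\alpha d}\,(n-1+v).
$$

By (2) and (3), $\operatorname{tr}G_*\le L^2n$. Thus $L^2\|G_*^{-1}\|\ge1$, and $50\delta^2\le1$ implies $\alpha d\ge50n^2$. It follows that $v\le(n-1+v)/n$, so $v\le1$. Substituting this back,

$$
v\le\frac{2n(n-1)}{\alpha d}. \tag{9}
$$

*Step 2: $M$ is close to $G_*$.* Take $u$ as in (3), independent of $h$, and set

$$
X=F(A^{1/2}u),\qquad Y=F(u).
$$

Then $\mathbb EYY^\top=G_*$. Given $h$, a centered row of $h'$ has law $\mathcal N(0,mA)$, so its direction is distributed as that of $A^{1/2}u$. By stationarity, $\mathbb EXX^\top=\mathbb EG(h')=M$.

For $y\ne0$ we have $\big\|y/\|y\|-u\big\|\le\big|1-\|y\|\big|+\|y-u\|\le2\|y-u\|$. Using also $\mathbb Euu^\top=P/(n-1)$, and $|\sqrt a-1|\le|a-1|$ for $a\ge0$, we get

$$
\mathbb E\|X-Y\|^2\le4L^2n\,\mathbb E\|(A^{1/2}-P)u\|^2=\frac{4L^2n}{n-1}\,\mathbb E\|A^{1/2}-P\|_F^2\le\frac{4L^2n}{n-1}\,v .
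$$

Both $M$ and $G_*$ are scalar on the ranges of $P$ and $I-P$. The triangle inequality in mean square and (9) therefore give

$$
\begin{aligned}
\|M^{1/2}-G_*^{1/2}\|_F^2&=\sum_{\Pi\in\{P,\,I-P\}}\Big(\sqrt{\mathbb E\|\Pi X\|^2}-\sqrt{\mathbb E\|\Pi Y\|^2}\Big)^2\\
&\le\mathbb E\|X-Y\|^2\le\frac{8L^2n^2}{\alpha d}.
\end{aligned}\tag{10}
$$

*Step 3: add bias and variance.* Let $R=G_*^{-1/2}M^{1/2}$, so that $R^2=G_*^{-1}M$. By (10), $\|R-I\|_F^2\le8\delta^2\le4/25$, and hence $\|R\|\le7/5$. Apply (6) with $U=G_*^{-1}$ and $V=I$, and use (2):

$$
\begin{aligned}
\mathbb E\|G_*^{-1}G-I\|_F^2&=\|R^2-I\|_F^2+\mathbb E\|G_*^{-1}(G-M)\|_F^2\\
&\le\|R+I\|^2\,\|R-I\|_F^2+\frac{2L^2n}{\alpha d}\operatorname{tr}(R^2G_*^{-1})\\
&\le8\left(\tfrac{12}{5}\right)^2\delta^2+2\left(\tfrac75\right)^2\delta^2=50\,\delta^2. \qquad\square
\end{aligned}
$$

### 6.3 From the invariant law to layer $\ell$

*Proof of Theorem 2.* If $50\delta^2>1$ and $s\le1$, the bound is trivial. Suppose that $50\delta^2\le1$. The recursion (1) commutes with permutations of the columns, so they preserve the unique invariant law. Lemmas 4 and 5 and Markov's inequality give, for all $s>0$,

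$$
\mathbb P\left\{\|G_*^{-1}G_\ell-I\|_F\ge s\right\}\le\|\mu_\ell-\mu_*\|_{tv}+\frac{50\,\delta^2}{s^2}. \tag{11}
$$

By Assumption 1, the first term is at most $e^{-\alpha\ell}$. $\square$

*Proof of Theorem 1.* Let $r=\|G_*^{-1}G_\ell-I\|_F$. The matrix $G_*^{-1/2}G_\ell G_*^{-1/2}$ is similar to $G_*^{-1}G_\ell$, so its eigenvalues lie in $[1-r,1+r]$. Thus $(1-r)_+G_*\preceq G_\ell\preceq(1+r)G_*$, and the min–max principle gives $\max_i|\lambda_i/\lambda_i^*-1|\le r$.

For $s\le1$ and $L\le2$, the right side of (5) is at most $200(e^{-\alpha\ell/2}+\varepsilon/\sqrt\alpha)^2/s^2$. This proves (4). The last assertion follows because its width condition says exactly that $\ln(1/\varepsilon)\ge\alpha^{-1/2}$. $\square$

*Proof of Corollary 3.* By (2), $\max_i|\lambda_i/\lambda_i^*-1|\le4n\|G_*^{-1}\|$. We may therefore assume that $s=t\varepsilon/\sqrt\alpha$ is at most this number. Then $e^{-\alpha\ell}\le1/(d\|G_*^{-1}\|)\le16\varepsilon^2/s^2\le16/t^2$. Add $200/t^2$ for the second term of (5). $\square$

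**Remark 2 (Non-Lipschitz activations).** Let $\sigma$ be measurable, with finite distortion $\gamma=\sup_{\|z\|=\sqrt n}\|\sigma(z)\|/\sqrt n$. Then Theorem 2 holds with $L=\gamma\sqrt n$, which loses a factor $\sqrt n$ against [1, Theorem 3]. Only the final bound in (10) needs a new proof.

Let $p$ and $q$ be the densities of the mixture $\mathbb E\,\mathcal N(0,A)$ and of $\mathcal N(0,P)$ with respect to their sum. The triangle inequality in (10), applied to $F\sqrt p$ and $F\sqrt q$, bounds its left side by $\gamma^2n\int(\sqrt p-\sqrt q)^2$. If $a_i$ are the eigenvalues of $A$ on $\mathbf 1^\perp$, convexity and a Gaussian integral give

$$
\int(\sqrt p-\sqrt q)^2\le2-2\,\mathbb E\prod_i\Big(\frac{2\sqrt{a_i}}{1+a_i}\Big)^{1/2}\le2\,\mathbb E\sum_i(\sqrt{a_i}-1)^2\le2v .
$$

Now apply (9).

## 7 Limitations and future directions

**The literal mixing assumption.** Assumption 1 is conjectured in [1] to hold for these networks. Degenerate and nearly degenerate inputs prevent this.

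**Proposition 6.** *Suppose that some input has a non-degenerate Gram matrix. Let $\mu_*$ be any invariant law and let $\alpha\in(0,1]$.*

*(a) For every activation, the inequality in Assumption 1 fails at $\ell=1$ for some initial law.*

*(b) If $\sigma$ is continuous and $n\ge3$, it fails on a nonempty open set of deterministic inputs with non-degenerate Gram matrices.*

*Proof.* The hypothesis forces $d\ge n$. Put $D(h)=\det(h^\top h)$, and let $Z$ be a standard Gaussian $d\times n$ matrix, so that $D(Z)>0$ almost surely. Given $h_0$, the variable $D(h_1)$ has the law of $D(Z)\det G(h_0)$.

(a) Let $N=\{h:\det G(h)=0\}$ and $p=\mu_*(N)$. Invariance gives $\mu_*\{D=0\}=p$. If $p=1$, a non-degenerate input has $\|\mu_1-\mu_*\|_{tv}=1$. If $p<1$, form $\mu_0$ from $\mu_*$ by moving all the mass outside $N$ to one matrix with identical rows. That matrix lies in $N$, so $\mu_1\{D=0\}=1$. Hence $\|\mu_1-\mu_*\|_{tv}\ge1-p=\|\mu_0-\mu_*\|_{tv}>0$.

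(b) For $n\ge3$, the matrices with no constant row form a connected open set. On it, $\det G$ is continuous and takes both zero and positive values. So $\{0<\det G<\eta^2\}$ is open and nonempty for every $\eta>0$. Every input in this set satisfies $\mu_1\{0<D<\eta\}\ge\mathbb P\{D(Z)\le1/\eta\}$. As $\eta\to0$, this lower bound tends to $1$, while $\mu_*\{0<D<\eta\}$ tends to $0$. $\square$

By (a), Theorems 1 and 3 of [1] hold in their most literal reading, for all activations, thresholds and widths, but they hold vacuously. The same caveat applies to any statement made under the whole of Assumption 1, including ours.

**What the proof needs.** Section 6 makes no use of this inconsistency. When $50\delta^2\le1$, inequality (11) holds for every input and every permutation-symmetric invariant law that satisfies (6). No uniformity over inputs is required.

These conditions can be met. Take $\sigma=\mathrm{relu}$, $n=2$ and $d\ge2$. For $\ell\ge1$ we have $G_\ell=\operatorname{diag}(p_\ell,1-p_\ell)$, where $dp_\ell$ is $\operatorname{Binomial}(d,\frac12)$ regardless of the past. So the invariant law is unique and symmetric, $\mu_\ell=\mu_*$ for $\ell\ge2$, and $G_*=I/2$. The left side of (6) is at most $\|U\|_F^2\|V\|_F^2/(4d)$. Since $\mathbb E[G_{ii}G_{jj}]\ge1/8$ for all $i,j$, inequality (6) holds with $\alpha=1$.

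**Larger batches.** For $n\ge3$ we do not prove that a symmetric invariant law satisfies (6) with $\alpha$ independent of the width, or that non-degenerate inputs converge to such a law. By (11), establishing these two facts for a given activation would give unconditional concentration at infinite depth.
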